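# Masks as Programs: Universal Approximation by Frozen Transformers with Structured Attention Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse attention mask is usually viewed as a record of which positions matter to a model, and universality theorems fix the mask and choose the weights. We ask the reverse question: what can be computed when the weights are frozen and only the mask is chosen? We study the structured masks searched by SparseBERT, which are symmetric and Toeplitz apart from two global tokens. For almost every Transformer with at least three blocks, of any width, every continuous sequence-to-sequence function can be uniformly approximated by choosing one such mask, shared by all heads and blocks. The input is surrounded by a periodic filler that is independent of the target. Each output is the difference of two fixed tokens, multiplied by a common scalar gain. The depth is optimal: two blocks fail for all weights, masks and prompts. On an open set of weights, neither the second token nor an exponentially large gain can be avoided.

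## 1 Introduction

Sparse Transformers let each token attend to a subset of positions, specified by a binary mask. Early masks were designed by hand (Child et al., 2019; Zaheer et al., 2020). Shi et al. (2021) learn the mask together with the weights. In their structured variant, the first and last tokens are global, and one bit switches each pair of diagonals on or off. They find that the main diagonal is the least important, and support this with a universal approximation theorem for Transformers without it.

Such a model has two kinds of parameters, weights and mask bits, but the theorem varies only the weights. It is natural to ask how much the bits can do by themselves. They appear weak. A mask only decides which vectors enter an average, and a structured mask makes the same decision at every position.

In this paper, we show that the bits are universal. Draw the weights of a Transformer with at least three blocks from any density, and freeze them. Surround the input with pad tokens and a repeated generic phrase. Then any continuous function can be read from fixed positions, up to a scalar gain, by choosing which diagonals are active. For classification over a finite vocabulary no gain is needed. Moreover, any band around the main diagonal can be prescribed in advance, so that band places no restriction on the function computed.

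The program is stored in the additive relations among the active offsets. These relations make two tokens evaluate the positive and negative parts of a high-order finite difference of the frozen network. We show that the resulting derivatives are dense. We also show that the depth and the readout cannot be simplified. The results concern expressive power in exact arithmetic, and we give no upper bound on the padded length or the gain.

## 2 Related Work

### 2.1 Transformer Block and Structured Masks

We use the architecture analyzed by Shi et al. (2021), which has no layer normalization or positional embedding. There are $L$ blocks, each with $H$ heads of size $d_h=d/H$ and $d_{\rm ff}$ hidden units. Token states are column vectors $z_u\in\mathbb R^d$. Given a binary mask $M$ with no empty row, block $\ell$ computes

$$
z_u\mapsto F_\ell\Big(z_u+\sum_{h=1}^H\frac{\sum_v M_{uv}\exp(z_u^\top B_\ell^h z_v)\,U_\ell^h z_v}{\sum_v M_{uv}\exp(z_u^\top B_\ell^h z_v)}\Big),
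$$

where $F_\ell(z)=z+W_2\,\mathrm{ReLU}(W_1z+b_1)+b_2$. Here $B_\ell^h=W_QW_K^\top$ and $U_\ell^h=W_OW_V^\top$ are formed from the four $d\times d_h$ matrices of the head. Every head and block has its own weights. We write $U_\ell=\sum_hU_\ell^h$.

Index the positions by $-N,\dots,N$. A finite set of offsets $S=-S\subset\mathbb Z$ defines the **structured mask**

$$
M_{uv}=1\iff v-u\in S\ \text{ or }\ |u|=N\ \text{ or }\ |v|=N .
$$

Shi et al. allow a different structured mask for each head. We need only one for the whole network.

### 2.2 Universality with Trained and Frozen Weights

When the weights are chosen for the target, universality is known for dense attention (Yun et al., 2020a) and for many fixed masks (Yun et al., 2020b; Zaheer et al., 2020). Cheng et al. (2025) give a connectivity criterion, and de Feo (2026) gives approximation rates.

Results for frozen models adapt some other part of the computation. Wang et al. (2023) and Petrov et al. (2024) choose a soft prompt for specially constructed weights, and Hsu and Lai (2026) choose one for random weights. Liu et al. (2026) choose the input embedding of a fixed, possibly random, Transformer to simulate any Transformer in a prescribed class. Marcotte and Bruna (2026) interpolate finite data by choosing the order, signs and durations of frozen attention blocks. Otsuka et al. (2025) prune the weight matrices of a random model whose width grows with the accuracy. Jing et al. (2023) reprogram frozen graph networks empirically by editing their input graphs.

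In our theorem, the weights, width, depth, embeddings and filler pattern are all independent of the target. To our knowledge, universality through the attention mask has not been shown before, even for unstructured masks.

Three ingredients have precedents. Differencing in the parameters to obtain polynomials goes back to Leshno et al. (1993). Embedding a graph in a Cayley graph through offsets with no accidental relations appears in Babai and Sós (1985). The fact that $2d+1$ generic analytic measurements separate points is due to Sontag (2002); see also Amir et al. (2023).

## 3 Which Functions Can a Mask Compute?

### 3.1 Setup

Put $m=2d+1$. Fix a pad token $p$, a marker token $x_0$, and a phrase $c_1,\dots,c_m$, all in $\mathbb R^d$. Let $n$ be the input length, and let $R\ge0$ be the radius of the band that we wish to prescribe. Set

$$P=(L+1)(n+R)+2m+1.$$

An input $X=(x_1,\dots,x_n)\in[0,1]^{n\times d}$ is padded as follows:

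- Positions $0,\dots,n$, called the **slots**, hold $x_0,\dots,x_n$.
- Positions $\pm N$ hold `[CLS]` and `[SEP]`, with arbitrary fixed embeddings.
- Every other position $u$ holds $c_a$ if $u\equiv n+a\pmod P$ for some $1\le a\le m$, and holds $p$ otherwise.

Let $z_u(X)$ be the state after block $L$ under the structured mask of $S$. The $i$th output is

$$
\mathrm{Out}_{S,N}(X)_i=z_{(2i-1)P}(X)-z_{2iP}(X),\qquad 1\le i\le n .
$$

Some padding is necessary, since a fixed length admits only finitely many masks.

### 3.2 Universal Approximability

**Theorem 1.** *Let $L\ge3$ and $H,d_h,d_{\rm ff}\ge1$. For almost every choice of the weights and $p$, every $x_0\ne p$, and almost every $(c_1,\dots,c_m)$, the following holds.*

*Given $n\ge1$, $R\ge0$, a symmetric set $S_0\subseteq\{-R,\dots,R\}$, a continuous $f:[0,1]^{n\times d}\to\mathbb R^{n\times d}$ and $\epsilon>0$, there are a finite symmetric $S$ with $S\cap[-R,R]=S_0$ and a gain $\gamma>0$ such that*

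$$
\sup_X\big\|\gamma\,\mathrm{Out}_{S,N}(X)-f(X)\big\|<\epsilon
$$

*for all sufficiently large $N$.*

The mask has $O(N)$ nonzero entries, so its sparsity ratio tends to one. Taking $R=0$ and $S_0=\varnothing$ removes the main diagonal from $S$. The target need not be permutation equivariant.

For a finite vocabulary in $[0,1]^d$, any labeling of the sentences of length $n$ by $\pm1$ extends to a continuous function. Theorem 1 therefore realizes it exactly as the sign of the first coordinate of $z_P-z_{2P}$, with no real parameter fitted.

The proof has three steps.

**Step 1: Compute derivatives with a mask.** Most offsets are multiples of $P$, and they dilute every message by $\delta=1/|S|$. The other offsets are chosen so that the only walks of length at most $L$ from an output to a slot are planted ones. An intermediate token then receives a message of the form $\delta^2\Phi_X\kappa$, to leading order. The linear map $\Phi_X$ depends on the input, and the vector $\kappa$ counts planted walks. The token passes this message through a fixed analytic function $G$. Choosing the vectors $\kappa$ on a finite-difference stencil gives

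$$
\mathcal D_Q(X)=Q(\partial_\kappa)\,G(\Phi_X\kappa)\big|_{\kappa=0}
$$

for any homogeneous integer polynomial $Q$ of degree at least two.

**Step 2: Extract an exponential.** The function $G$ mixes the softmax denominators of block 2 with the exponentials of block 3. Differentiating many times in a suitable direction isolates one head of block 3. After rescaling, the derivative tends to the exponential of a linear form, times a fixed vector. Further derivatives give products of values of this form.

**Step 3: Separate the inputs.** The phrase tokens act as $2d+1$ different queries in block 1. Their responses to the marker supply the directions needed in Step 2. Their responses to $x_i$ determine $x_i$.

The Stone–Weierstrass theorem then shows that the functions $\mathcal D_Q$, with real coefficients, are dense. Appendix A contains the full proof.

## 4 What Cannot Be Removed?

### 4.1 Two Blocks vs Three Blocks

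Two blocks fail even when the weights and the prompt may depend on the target.

**Theorem 2.** *Fix $d,H,d_{\rm ff}$. For every sufficiently large $n$, there is a continuous $f:[0,1]^{n\times d}\to[-1,1]$ with the following property. Take any two-block Transformer of these sizes, any finite list of additional input-independent tokens, and any masks, possibly different for each head and block. Then every real affine function of two final token states has uniform distance at least $1$ from $f$.*

Thus three is the exact depth at which masks become universal for all input lengths.

### 4.2 Effect of the Readout

The states of a frozen model are bounded independently of the mask, so some gain is necessary. On an open set of weights, more is true.

**Theorem 3.** *Let $n=d=H=d_{\rm ff}=1$ and fix $L$. There are a nonempty open set of weights and a constant $c>0$ such that, for all masks and all additional tokens in $[-2,2]$:*

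1. *Every final state $z_u(x)$ is nondecreasing in $x\in[0,1]$.*
2. *If $\gamma(z_u-z_v)$ approximates $|2x-1|$ uniformly within a sufficiently small $\epsilon$, then $|\gamma|\ge e^{c/\epsilon}$.*

Hence Theorem 1 becomes false if the readout is an affine function of one token, or if the gain must be polynomial in $1/\epsilon$. Both theorems are proved in Appendix B.

## 5 Conclusion

We studied what an attention mask can compute when the weights are frozen. With enough padding, the structured search space of SparseBERT contains a program for every continuous function, on almost every Transformer of depth at least three. It remains open how many diagonals a given accuracy requires, and whether gradient-based mask search finds programs of this kind.

## Appendix A: Proof of Theorem 1

### A.1 Generic Weights and Notation

Put $c_0=p$. A token $c$ that sees only copies of itself follows the trajectory

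$$\pi_0(c)=c,\qquad \pi_\ell(c)=F_\ell\big((I+U_\ell)\pi_{\ell-1}(c)\big).$$

Let $J_\ell(c)$ be the Jacobian of $F_\ell$ along this trajectory, and put

$$
J_\ell=J_\ell(p),\qquad \alpha_h=(B_2^h)^\top\pi_1(p),\qquad \beta_h=(B_3^h)^\top\pi_2(p).
$$

A **slope** of a block is a matrix $I+W_2\operatorname{diag}(\sigma)W_1$ with $\sigma\in\{0,1\}^{d_{\rm ff}}$. We assume the following.

- **(G1)** No ReLU argument vanishes along the trajectories of $c_0,\dots,c_m$.
- **(G2)** All slopes, all $U_\ell$, and $I+U_1$ are invertible.
- **(G3)** The $B_1^h$ have distinct symmetric parts, and their common kernel is zero.
- **(G4)** The $\beta_h$ are linearly independent and the $\alpha_h$ are distinct. Also, $\alpha_h^\top JU_1^{h'}\ne0$ for all $h,h'$ and all slopes $J$ of block 1.

These conditions hold almost everywhere. Each argument in (G1) is a bias coordinate plus a quantity independent of that coordinate, so Fubini's theorem applies.

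For (G2)–(G4), fix one of the finitely many activation patterns. Each requirement then says that a polynomial map of the weights and $p$ does not vanish, so one example suffices. Take $W_2=0$, $b_2=0$ and $p\neq0$. Let $U_\ell^h$ and $B_1^h$ be the projection onto the $h$th group of $d_h$ coordinates. Then all slopes equal $I$ and $\pi_\ell(p)=2^\ell p$. Rank-one choices of $B_2^h$ and $B_3^h$ make $\alpha_h$ and $\beta_h$ arbitrary, which gives the example.

Define the message space

$$\mathcal E=\bigoplus_h\big(\operatorname{range}U_2^h\times\mathbb R\big).$$

It has dimension $d+H\le2d$, and we write its elements as $\xi=(V_h,D_h)_h$. Set

$$
\psi(x;c)=\sum_h e^{c^\top B_1^h(x-c)}\,U_1^h(x-c),\qquad
\chi(x;c)=J_1(c)\big(\psi(x;c)-\psi(p;c)\big).
$$

With $\chi=\chi(x;c)$ and $\eta=\pi_1(c)-\pi_1(p)$, put

$$
\phi(x;c)=\Big(e^{\alpha_h^\top\eta}\,U_2^h\big(\chi+(\alpha_h^\top\chi)\eta\big),\ \ e^{\alpha_h^\top\eta}\,\alpha_h^\top\chi\Big)_h\in\mathcal E. \tag{1}
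$$

A **type** is a pair $(i,a)$ with $0\le i\le n$ and $0\le a\le m$. For a vector $\kappa$ indexed by types, define

$$
\Phi_X\kappa=\sum_{i,a}\kappa_{ia}\big(\phi(x_i;c_a)+\phi(x_i;p)\big).
$$

Finally, define near $0\in\mathcal E$

$$
\zeta(\xi)=J_2\sum_h\frac{V_h}{1+D_h},\qquad G(\xi)=\sum_he^{\beta_h^\top\zeta(\xi)}\,U_3^h\zeta(\xi).
$$

This specifies $\mathcal D_Q$ in Section 3.2. Let $T=(J_LU_L)\cdots(J_4U_4)J_3$, which is invertible by (G2). For $L=3$, this means $T=J_3$.

### A.2 Proof for Step 1

**Lemma 4.** *Let $Q_1,\dots,Q_n$ be homogeneous integer polynomials of a common degree $K\ge2$. There is a sequence of finite symmetric sets $S$, with $S\cap[-R,R]=S_0$ and $\delta=1/|S|\to0$, such that*

$$
\delta^{-(2K+L-2)}\lim_{N\to\infty}\mathrm{Out}_{S,N}(X)_i\longrightarrow(L-2)!\;T\,\mathcal D_{Q_i}(X)
$$

*for every $i$. Both limits are uniform in $X$.*

#### A.2.1 Choosing the Offsets

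Consider one pair of output positions $o^+,o^-$, with polynomial $Q$. Let $\Delta$ denote the vector of unit forward differences in $\kappa$. Since $Q$ has integer coefficients, there are finite multisets $\mathcal K_{o^\pm}$ of nonnegative integer vectors such that, for every function $g$,

$$
Q(\Delta)g(0)=\sum_{\kappa\in\mathcal K_{o^+}}g(\kappa)-\sum_{\kappa\in\mathcal K_{o^-}}g(\kappa). \tag{2}
$$

As $K\ge2$, the operator $Q(\Delta)$ annihilates linear functions. The two multisets therefore have the same sum.

For each of the $2n$ output positions $o$, introduce:

- **chain offsets** $t_1,\dots,t_{L-3}$;
- one **hub offset** $s$ for each member $\kappa$ of $\mathcal K_o$;
- for that hub and each type $(i,a)$, exactly $\kappa_{ia}$ pairs of **private offsets** $(r,r')$.

The chain and hub offsets are free variables in $P\mathbb Z$. Each $r$ is a free variable in $n+a+P\mathbb Z$, and $r'$ is determined by

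$$
o+t_1+\dots+t_{L-3}+s+r+r'=i. \tag{3}
$$

The $L$ offsets in (3) form a **route** of $o$, of type $(i,a)$. We also add any number of free **blank offsets** in $P\mathbb Z$. Let $S$ consist of $S_0$, all these offsets, and their negatives.

Choose the free variables outside finitely many hyperplanes, so that two properties hold. First, the new offsets have distinct absolute values greater than $R$. Second, if at most $L$ steps from $S$ lead from an output to a slot, then they do so identically in the free variables.

*Claim. Every walk of at most $L$ steps from an output $o$ to a slot is an ordering of a route of $o$.*

For a route $e$, let $\mu_e$ be the signed number of times the walk uses its offset $r'$. For an output $o'$, let $\mu(o')$ be the sum of $\mu_e$ over its routes. The free variables must cancel. Hence the signed count of the offset $r$ of $e$ is $\mu_e$. The signed count of a hub offset is the sum of $\mu_e$ over the routes through it, and that of each chain offset of $o'$ is $\mu(o')$.

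If every $\mu(o')$ is zero, the endpoint lies within $L(n+R)$ of $o\ge P$, so it is not a slot.

Otherwise, some $\mu(o')$ is nonzero. The walk then uses all chain offsets of $o'$, a hub offset of $o'$, and both private offsets of a route through that hub. These account for $L$ steps. The walk is therefore that route or its negative, and it ends at $o\pm(i-o')$. This is a slot only for the plus sign and $o'=o$. The claim follows.

We send $\delta\to0$ by increasing the number of blanks, choosing the free variables anew each time. The number of other offsets stays fixed.

#### A.2.2 Deviations from the Background

Define two computations on $\mathbb Z$. In both, position $u$ attends to $u+S$ and to the two global tokens.

- In the **background**, the slots hold $p$ and each global token attends to one full period. The states $\bar z_u$ are $P$-periodic.
- In the **limit computation**, the slots hold $x_0,\dots,x_n$ and the global tokens keep their background states.

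For fixed $S$, the finite model converges to the limit computation as $N\to\infty$, uniformly in $X$. Indeed, all states are bounded independently of $N$ and $S$. By induction on the blocks, the convergence is uniform over positions outside bounded neighborhoods of $\pm N$. All but $O(1)$ positions have background states in the limit computation. The attention averages of the global tokens therefore converge to the averages over one period, which continues the induction.

In the background, all but $O(1)$ of the neighbors of $u$ share its residue and hence its state. If $u$ holds the token $c$, its background state after block $\ell$ thus tends to $\pi_\ell(c)$ as $\delta\to0$.

The **deviation** of a position is its state in the limit computation minus its background state. Its **level** is the least number of steps from $S$ needed to reach a slot. A position of level $\ell$ has zero deviation before block $\ell$. Write $y_u$ for its deviation just after that block. For a slot, $y_i=x_i-p$.

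Let $u$ have level $\ell\ge1$ and token $c$. In block $\ell$, its query and residual are those of the background, and only its neighbors of level $\ell-1$ deviate. Using the background states that enter this block, put

$$
w_h(z)=e^{\bar z_u^\top B_\ell^h(z-\bar z_u)},\qquad g_h(z)=w_h(z)\,\big(U_\ell^hz-\bar O_h,\ 1\big),
$$

where $\bar O_h$ is the background output of head $h$. Let $Z_h$ be the sum of $w_h$ over all background states attended to by $u$. Define

$$
\Lambda_{uv}(y)=\Big(\frac{g_h(\bar z_v+y)-g_h(\bar z_v)}{\delta Z_h}\Big)_h,\qquad
\Gamma_u\big((V_h,D_h)_h\big)=J_\ell(c)\sum_h\frac{V_h}{1+D_h}.
$$

Subtracting $\bar O_h$ from each softmax average gives the exact identity

$$
y_u=\Gamma_u\Big(\delta\sum_{v\in u+S,\ \mathrm{level}(v)=\ell-1}\Lambda_{uv}(y_v)\Big). \tag{4}
$$

It is valid whenever $\delta$ and the argument of $\Gamma_u$ are small, since (G1) then keeps $F_\ell$ on one affine piece. All arguments below are $O(\delta)$.

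For given $S$ and $\ell$, these maps depend only on the residues of $u$ and $v$. Each $\Lambda_{uv}$ is entire and vanishes at zero. It converges locally uniformly as $\delta\to0$, because $\delta Z_h\to1$ and $\bar O_h\to U_\ell^h\pi_{\ell-1}(c)$.

Write $\Gamma_\ell,\Lambda_\ell$ for the maps when $u\equiv v\equiv0\pmod P$. In the limit $\delta\to0$,

$$
\Gamma_3'(0)\Lambda_3(y)=J_3\sum_he^{\beta_h^\top y}U_3^hy,\qquad \Gamma_\ell'(0)\Lambda_\ell'(0)=J_\ell U_\ell. \tag{5}
$$

#### A.2.3 Evaluating the Recursion

Let $E$ be a proper subset of a route of $o$. By the claim, the position $o+\sum E$ has level $L-|E|$. Its neighbors one level lower are obtained precisely by adding one offset to $E$ while remaining inside a route of $o$. We can therefore apply (4) to sets $E$, whether or not different sets name the same position. There are three cases.

**(a) $E$ contains a private offset.** Then $E$ lies in a unique route. Its deviation depends only on the type of that route and on which kinds of offsets, with multiplicity, belong to $E$. After division by $\delta^{L-|E|}$, the deviation converges uniformly in $X$.

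If only $r'$ is missing, the position holds $c_a$ and its deviation is $\delta\chi(x_i;c_a)+o(\delta)$. If only $r$ is missing, its residue is $i-n-a\in[-n-m,0]$. Since $P>2(n+m)$, it holds $p$, and its deviation is $\delta\chi(x_i;p)+o(\delta)$.

**(b) $E$ consists of a hub offset and all but $j$ chain offsets.** Let $\kappa$ be the vector of the hub, and call the deviation $Y_j(\kappa)$. By (a) and (4),

$$
Y_j(\kappa)=\Gamma_{j+2}\Big(j\delta\,\Lambda_{j+2}(Y_{j-1}(\kappa))+\delta^{j+2}\Phi_j^\delta\kappa\Big).
$$

The first term is absent for $j=0$. The linear maps $\Phi_j^\delta$ are the same for all hubs and converge uniformly in $X$. Differentiating $\Lambda_{uv}$ for a pad $u$ reading a token $c$ in block 2 gives formula (1). Hence $\Phi_0^\delta\to\Phi_X$.

Define

$$
\Theta_0^\delta(w)=\Lambda_3\big(\Gamma_2(\Phi_0^\delta w)\big),\qquad
\Theta_j^\delta(w)=\delta^{-j}\Lambda_{j+3}\Big(\Gamma_{j+2}\big(\delta^j[\,j\Theta_{j-1}^\delta(w)+\Phi_j^\delta w\,]\big)\Big).
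$$

By induction,

$$\Lambda_{j+3}(Y_j(\kappa))=\delta^j\,\Theta_j^\delta(\delta^2\kappa).$$

The functions $\Theta_j^\delta$ are holomorphic on a fixed complex ball around zero. They converge there uniformly in $w$ and $X$. Put $G_j=\Gamma_{j+3}'(0)\lim_\delta\Theta_j^\delta$. By (5),

$$
G_0(w)=J_3G(\Phi_Xw),\qquad G_j(w)=j\,J_{j+3}U_{j+3}\,G_{j-1}(w)+(\text{linear in }w).
$$

Let $T_j=(J_{j+3}U_{j+3})\cdots(J_4U_4)J_3$. Since $K\ge2$,

$$
Q(\partial)G_j(0)=j!\;T_j\mathcal D_Q(X). \tag{6}
$$

**(c) $E$ consists of all but $j$ chain offsets of $o^\pm$.** Call the deviation $\rho_j^\pm$. Then

$$
\rho_j^\pm=\Gamma_{j+3}\Big(j\delta\,\Lambda_{j+3}(\rho_{j-1}^\pm)+\delta^{j+1}\sum_{\kappa\in\mathcal K_{o^\pm}}\Theta_j^\delta(\delta^2\kappa)+C_j^\pm\Big).
$$

Here $C_j^\pm$ collects the neighbors obtained by adding a private offset. By (a), it is the same linear function of $\sum_{\mathcal K_{o^\pm}}\kappa$ for both signs. Thus $C_j^+=C_j^-$ exactly. Hubs with $\kappa=0$ have no routes and contribute zero, in agreement with the formula.

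Subtract the two equations. By (2) and Taylor's theorem, the difference of the two sums is

$$\delta^{2K}\big(Q(\partial)\lim_\delta\Theta_j^\delta(0)+o(1)\big).$$

Both arguments of $\Gamma_{j+3}$ tend to zero, so the difference of its values is $\Gamma_{j+3}'(0)+o(1)$ applied to the difference of the arguments. The same holds for $\Lambda_{j+3}$. By induction, $\delta^{-(2K+j+1)}(\rho_j^+-\rho_j^-)$ has a uniform limit $A_j$. Equations (5) and (6) give

$$
A_j=j\,J_{j+3}U_{j+3}A_{j-1}+j!\,T_j\mathcal D_Q(X).
$$

Hence $A_j=(j+1)!\,T_j\mathcal D_Q(X)$. For $j=L-3$, the set $E$ is empty and the positions are $o^\pm$. Their background states coincide, which proves Lemma 4. ∎

### A.3 Proof for Step 2

**Lemma 5.** *There are a basis $e_1,\dots,e_d$ of $\mathbb R^d$, vectors $v_j\in\mathcal E$, nonzero linear forms $\lambda_j$ on $\mathcal E$, and real numbers $\tau_{jk}$, depending only on the weights and $p$, such that*

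$$
\tau_{jk}\,(\partial_{v_j}^kG)(\xi/k)\longrightarrow \exp(\lambda_j(\xi))\,e_j\qquad(k\to\infty),
$$

*locally uniformly on the complexification of $\mathcal E$.*

*Proof.* Let $\Omega_h$ be the set of $w\in\mathbb R^d$ for which $|\beta_h^\top w|$ is positive and exceeds $|\beta_{h'}^\top w|$ for every $h'\ne h$. By (G4), it is open and nonempty. The vectors $U_3^hw$ with $w\in\Omega_h$ therefore span the range of $U_3^h$. As $U_3$ is invertible, we can choose a basis of $\mathbb R^d$ among these vectors, with $h$ varying.

Fix one basis vector $U_3^{h_*}w$, and put $\mu=\beta_{h_*}^\top w$. Define $v\in\mathcal E$ by

$$D_h(v)=0,\qquad V_h(v)=U_2^hU_2^{-1}J_2^{-1}w.$$

Then $\zeta(\xi+sv)=\zeta(\xi)+s\,w(\xi)$, where

$$
w(\xi)=J_2\sum_h\frac{V_h(v)}{1+D_h(\xi)},\qquad w(0)=w.
$$

Differentiating $k$ times in $s$ gives

$$
\partial_v^kG(\xi)=\sum_he^{\beta_h^\top\zeta(\xi)}\Big[(\beta_h^\top w(\xi))^k\,U_3^h\zeta(\xi)+k\,(\beta_h^\top w(\xi))^{k-1}U_3^hw(\xi)\Big].
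$$

Replace $\xi$ by $\xi/k$ and divide by $k\mu^{k-1}$. The terms with $h\ne h_*$ tend to zero exponentially. For the remaining head,

$$
\beta_{h_*}^\top w(\xi/k)=\mu\Big(1+\frac{\lambda(\xi)}k+O(k^{-2})\Big),\qquad
\lambda=-\sum_h\frac{\beta_{h_*}^\top J_2V_h(v)}{\mu}\,D_h .
$$

The coefficients of $\lambda$ sum to $-1$, so $\lambda\ne0$. Since $\zeta(\xi/k)\to0$, the limit is $e^{\lambda(\xi)}U_3^{h_*}w$. ∎

### A.4 Proof for Step 3

We first record the form of Sontag's argument that we need.

**Lemma 6.** *Let $\Omega\subseteq\mathbb R^q$ be open, with $q<m$. Let $g_1,\dots,g_m$ be real analytic on $\Omega\times\mathbb R^d$, with $g_a(\omega,\cdot)\not\equiv0$ for all $a$ and $\omega$. For almost every $(c_1,\dots,c_m)$, no $\omega$ satisfies $g_a(\omega,c_a)=0$ for all $a$.*

*Proof.* At a zero of $g_a$, some derivative of $g_a$ in $c$, possibly of order zero, vanishes and has nonzero gradient in $c$. These gradients involve different variables for different $a$. The common zero set is therefore covered by countably many smooth manifolds of dimension $q+md-m<md$. Their projections to $\mathbb R^{md}$ have measure zero. ∎

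**Lemma 7.** *For almost every phrase, the vectors $\phi(x_0;c_a)$, $1\le a\le m$, span $\mathcal E$. Moreover, for each $j$, the map $x\mapsto\big(\lambda_j(\phi(x;c_a))\big)_{a=1}^m$ is injective on $\mathbb R^d$.*

*Proof.* Up to a null set, the space of tokens $c$ splits into finitely many open regions on which $J_1(c)=J$ is constant. On such a region, $\eta=Ac+\eta_0$ with $A=J(I+U_1)$ invertible. Formula (1) extends from the region to an analytic function of all $(x,c)$. We claim that each extension satisfies

$$
c\mapsto\lambda\big(\phi(x;c)-\phi(x';c)\big)\ \not\equiv\ 0 \tag{7}
$$

for every nonzero linear form $\lambda$ on $\mathcal E$ and all $x\ne x'$.

Write $\lambda=\sum_h(\nu_h^\top V_h+\theta_hD_h)$ with $\nu_h\in\operatorname{range}U_2^h$. Up to a term independent of $x$, the function $\lambda(\phi(x;c))$ equals

$$
\sum_{h,h'}e^{\alpha_h^\top\eta_0}\,\Pi_{hh'}(c)\,\exp\!\big(-c^\top B_1^{h'}c+c^\top(B_1^{h'}x+A^\top\alpha_h)\big), \tag{8}
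$$

where

$$
\Pi_{hh'}(c)=\Big[\nu_h^\top U_2^h+\big(\theta_h+\nu_h^\top U_2^h(Ac+\eta_0)\big)\alpha_h^\top\Big]JU_1^{h'}(x-c).
$$

If $\nu_h\ne0$, the quadratic part of $\Pi_{hh'}$ is $-(\nu_h^\top U_2^hAc)(\alpha_h^\top JU_1^{h'}c)$, which is nonzero by (G4). If $\nu_h=0$ and $\theta_h\ne0$, its linear part is nonzero. So $\Pi_{hh'}\not\equiv0$ exactly when $h$ belongs to the nonempty set $\mathcal H=\{h:(\nu_h,\theta_h)\ne0\}$. This set depends on neither $x$ nor $h'$.

Exponentials of real polynomials with pairwise nonconstant differences are linearly independent over the polynomials. To see this, restrict to a generic line and compare growth. By (G3) and (G4), the exponents in (8) are distinct, and their quadratic parts identify $h'$. If (8) is the same function for $x$ and $x'$, then for every $h'$,

$$
B_1^{h'}x+\{A^\top\alpha_h:h\in\mathcal H\}=B_1^{h'}x'+\{A^\top\alpha_h:h\in\mathcal H\}.
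$$

A nonempty finite set is invariant under no nonzero translation. Thus $B_1^{h'}(x-x')=0$ for all $h'$, and (G3) gives $x=x'$. This proves (7).

Now assign a region to each $c_a$, and apply Lemma 6 to the corresponding extensions. For injectivity, take $\lambda=\lambda_j$ and $\omega=(x,x')$ with $x\ne x'$. For spanning, take $x=x_0$, $x'=p$ and $\omega=\lambda\ne0$, and use $\phi(p;c)=0$. In both cases $q\le2d<m$. There are finitely many assignments, so the lemma follows. ∎

### A.5 Combining the Steps

Each $\phi(x_i;c_a)$ equals $\Phi_X\kappa$ for a real vector $\kappa$ independent of $X$: take the unit vector of type $(i,a)$ minus half that of type $(i,0)$. By the spanning statement in Lemma 7, each $v_j$ also has this form.

Let $\xi_1(X),\dots,\xi_r(X)$ be any of the functions $\phi(x_i;c_a)$, with repetitions allowed and $r\ge0$. By Cauchy's estimates, we may differentiate the limit in Lemma 5 at zero. Taking $k=K-r$ gives

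$$
\tau_{jk}\,k^{-r}\;\partial_{\xi_1(X)}\cdots\partial_{\xi_r(X)}\,\partial_{v_j}^{\,k}G(0)\longrightarrow\prod_{s=1}^r\lambda_j(\xi_s(X))\;e_j
$$

uniformly in $X$ as $K\to\infty$. The left side is $\mathcal D_Q(X)$ for a real homogeneous $Q$ of degree $K$.

By Lemma 7, for each $j$ the functions $\lambda_j(\phi(x_i;c_a))$ separate the points of $[0,1]^{n\times d}$. The $e_j$ form a basis. By Stone–Weierstrass, finite linear combinations of the right sides are therefore dense among continuous maps to $\mathbb R^d$. Each such combination is a limit of functions $\mathcal D_Q$ of degree $K$, as $K\to\infty$ through all integers.

We can thus choose a common $K\ge2$ and real homogeneous $Q_1,\dots,Q_n$ of degree $K$ such that $(T\mathcal D_{Q_i})_i$ is within $\epsilon/3$ of $f$. A small perturbation makes their coefficients rational and keeps the error below $\epsilon/2$. Let $q$ be a common denominator. Apply Lemma 4 to $qQ_1,\dots,qQ_n$, and set

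$$
\gamma=\frac{\delta^{-(2K+L-2)}}{q\,(L-2)!}.
$$

Taking $\delta$ small and then $N$ large proves Theorem 1. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 2

Fix distinct $a_1,\dots,a_n\in[0,1]^d$. For a permutation $\omega$ of $[n]$, put $X_\omega=(a_{\omega(1)},\dots,a_{\omega(n)})$.

Call a function of $\omega$ **$r$-simple** if it depends only on the sets $\omega(I_1),\dots,\omega(I_r)$ for some fixed $I_1,\dots,I_r\subseteq[n]$. Let $\mathcal V$ be the span of all $(2H+2)$-simple functions. It is spanned by the indicators of the events "$\omega(I_s)=I_s'$ for all $s$". Hence

$$\dim\mathcal V\le16^{(H+1)n}.$$

After block 1, the state of a token depends only on its own embedding and on the set of input values seen by each head. Its coordinates are thus $(H+1)$-simple. Each summand in a numerator or denominator of block 2 depends on two such states. So all numerators, denominators and residuals of block 2 have coordinates in $\mathcal V$, whatever the weights, masks and additional tokens.

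The readout at $X_\omega$ is therefore computed from the values at $\omega$ of $O(1)$ members of $\mathcal V$ and from $O(1)$ further parameters. The computation uses $O(1)$ arithmetic operations and ReLUs, with constants depending only on $d,H,d_{\rm ff}$. Expand the members of $\mathcal V$ in a basis, list the possible ReLU patterns, and clear the positive denominators. For each $\omega$, the sign of the readout is then determined by the signs of $O(1)$ polynomials of degree $O(1)$ in $q=O(16^{(H+1)n})$ real variables.

We use Warren's bound (Warren, 1968), in the form of Goldberg and Jerrum (1995): $s\ge q$ polynomials of degree at most $D$ in $q$ variables have at most $(8eDs/q)^q$ sign vectors in $\{-,0,+\}^s$.

With $s=O(n!)$, the readouts realize at most $\exp(O(q\,n\log n))$ sign patterns on the inputs $X_\omega$. For large $n$, this is less than $2^{n!}$. Choose a $\pm1$ pattern that is not realized, and extend it to a continuous $f$ with values in $[-1,1]$. A readout at distance less than $1$ from $f$ would realize that pattern. ∎

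### B.2 Proof of Theorem 3

Take a small neighborhood of weights for which every block has $B=0$, $U=1$, $W_1=W_2=0$, $b_1=1$ and $b_2=0$.

Replace the ReLUs by the identity and let $x$ be complex, with $|x|\le2$. Suppose that all states entering block $\ell$ have modulus at most $2\cdot4^{\ell-1}$. If the neighborhood is small enough, all logits have modulus at most $1/100$. Every softmax denominator is then nonzero, and the moduli of the attention weights in each row sum to at most $2$. The outgoing states have modulus at most $2\cdot4^\ell$.

By induction, the final states are holomorphic on the disc and bounded by $2\cdot4^L$, for every mask. For real $x$, all ReLU arguments are close to $1$, so the replacement changes nothing.

For part 1, write the attention layer as $z_u+U\sum_vA_{uv}z_v$. Let $\bar z$ and $\mathrm{Var}$ be the mean and variance of the $z_v$ under the weights $A_{uv}$. The derivative through the residual and query is $1+UB\,\mathrm{Var}$. The derivative through the key and value of $v$ is

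$$UA_{uv}\big(1+Bz_u(z_v-\bar z)\big).$$

Both are nonnegative in a small enough neighborhood, and each $F_\ell$ is increasing. This proves part 1.

For part 2, Cauchy's estimates show that $z_u-z_v$ is within $C2^{-k}$ of its Taylor polynomial of degree $k$ on $[0,1]$, where $C$ depends only on $L$. By Bernstein (1914), every polynomial of degree at most $k$ has uniform distance at least $c_*/k$ from $|2x-1|$, for all $k\ge1$ and an absolute $c_*>0$. Hence

$$
c_*/k\le\epsilon+C|\gamma|2^{-k}.
$$

Taking $k=\lfloor c_*/(2\epsilon)\rfloor$ gives $|\gamma|\ge\epsilon2^k/C$. This is at least $e^{c/\epsilon}$ for a suitable $c>0$ and all small $\epsilon$. ∎
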